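\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ENP}{E^{NP}}

\title{\bf An Elementary Proof of the Dynamical Neyman-Pearson Lemma
for H\"older Gibbs Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the dynamical Neyman-Pearson Lemma of
Ferreira, Lopes and Lopes, which compares threshold tests between two H\"older
Gibbs probabilities. The original proof rests on the large deviation principle
and on the analyticity and strict convexity of the pressure. Ours starts from
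the identity that defines a Jacobian, and the only theorem it quotes beyond
basic measure theory is the ergodic theorem. One concatenation inequality gives
both the existence of the error exponents and the strict comparison between
them. We also recover the formula for the exponents and the Min-Max theorem.

\vspace{0.3cm}
\noindent\textbf{Keywords:} Neyman-Pearson Lemma, Stein's Lemma, Min-Max Test,
Gibbs Probabilities, Superadditivity.

\vspace{0.2cm}
\noindent\textbf{2020 Mathematics Subject Classification:} 62C20, 37D35, 60F10.
\end{abstract}

\section{Introduction}\label{Intro}

A time series is produced by one of two known stationary laws, $\mu_0$ or
$\mu_1$, and an observer has to say which. A natural rule is to compare an
average of log-likelihood ratios with a threshold. How fast does the probability
of a mistake decay, and how does the speed depend on the threshold? Ferreira,
Lopes and Lopes \cite{FLL} answered these questions for H\"older Gibbs
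probabilities. Our purpose is to prove their main theorem by elementary means.

Let $\sigma$ be the shift on $\Omega=\{1,\dots,d\}^{\N}$. For a word $w$ of
length $|w|=n$, the \emph{$n$-cylinder} $[w]$ is the set of points $wx$,
$x\in\Omega$. A \emph{H\"older Jacobian} is a function $J>0$ on $\Omega$ such
that $\log J$ is H\"older continuous and $\sum_{a=1}^d J(ax)=1$ for all $x$. Its
\emph{H\"older Gibbs probability} is the unique probability $\mu$ satisfying
\begin{equation}\label{jac}
\int\varphi\,d\mu=\int\sum_{a=1}^d J(ax)\,\varphi(ax)\,d\mu(x)
\end{equation}
for all bounded Borel functions $\varphi$. Equivalently, $\mu$ is the
equilibrium probability of $\log J$ (see \cite{PP}). Applying \eqref{jac} to
$\varphi\circ\sigma$ shows that $\mu$ is invariant.

The proof in \cite{FLL} quotes the large deviation principle for Gibbs
probabilities (see \cite{Kif}), writes the rate as a Legendre transform of the
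pressure, and studies it through the analyticity, the derivative formula and the
strict convexity of the pressure. These properties come from the spectral theory
of the transfer operator \cite{PP}. Denker, Lopes and Lopes \cite{DLL} treat
tests based on the measures of cylinders, again through the derivatives of the
pressure and a quoted large deviation bound. Cuneo, Jak\v{s}i\'c, Pillet and
Shirikyan \cite{CJPS} avoid transfer operators. They prove full large deviation
principles, for a much wider class of measures, by the subadditive method of
Ruelle and Lanford \cite{Lan}, and identify the rates by convex duality.

Our point is that the Neyman-Pearson Lemma of \cite{FLL} requires no formula for
the rate, and neither its smoothness nor its strict convexity. It is enough to
modify a small fraction of the sample. Leaving that fraction unconstrained
lowers the threshold and strictly raises the error exponent. Filling it with
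copies of one word of unusually large likelihood ratio raises the threshold at a
small cost. The existence of such a word replaces the smoothness and strict
convexity of the pressure, and it takes a few lines to prove.

The individual devices are known. The concatenation inequality is Lanford's
idea, and we adapt the form that Cerf and Petit \cite{CP} gave it for independent
variables. The change of measure in Section~\ref{NP} is the usual one for Stein's
Lemma \cite{Cover}. The supremum of Birkhoff sums in Lemma~\ref{excess} comes
from the Ma\~n\'e-Conze-Guivarc'h lemma and the subordination principle of
Ergodic Optimization (see \cite{CLT} and \cite{Mor}).

Section~\ref{Tests} describes the tests and states the theorems.
Sections~\ref{Tail} and \ref{NP} contain the whole proof of the main result,
Theorem~A. The pressure is first used in Section~\ref{MinMax}, for the results
whose statements involve it. Section~\ref{Example} gives an example that explains
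why Lemma~\ref{excess} is needed.

\section{Preliminaries on the Tests}\label{Tests}

Fix two different H\"older Gibbs probabilities $\mu_0$ and $\mu_1$, with
Jacobians $J_0\neq J_1$. The hypothesis $H_j$ says that the data have law
$\mu_j$. Put
\[
f:=\log J_0-\log J_1,\qquad F_n:=\sum_{i=0}^{n-1}f\circ\sigma^i,\qquad
S_n:=\frac{F_n}{n},\qquad \ENP:=\int f\,d\mu_0 .
\]
A real sequence $u_n$ defines the test that rejects $H_0$ on $\{S_n<u_n\}$. Its
\emph{size} is $\mu_0(S_n<u_n)$, and its \emph{type II error} is
$\mu_1(S_n\geq u_n)$. The following is Theorem~A of \cite{FLL}.

\begin{thmA}
Let $u_n\to\ENP$. Then
\begin{equation}\label{A1}
\lim_{n\to\infty}\frac1n\log\mu_1(S_n>u_n)=-\ENP<0 .
\end{equation}
Let $\tilde u_n\to E\neq\ENP$ define another test, and assume that
\begin{equation}\label{size}
\mu_0(S_n<\tilde u_n)\leq\mu_0(S_n<u_n)
\end{equation}
for infinitely many $n$. Then $E<\ENP$, the limit below exists, and
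\begin{equation}\label{A2}
\lim_{n\to\infty}\frac1n\log\mu_1(S_n>\tilde u_n)>-\ENP .
\end{equation}
In particular, $\mu_1(S_n>u_n)/\mu_1(S_n>\tilde u_n)\to0$ exponentially fast.
\end{thmA}

\begin{rmk}\label{weak}
In \cite{FLL} the thresholds are monotone, \eqref{size} holds for all $n$, and
the proof takes $E>0$. We need none of these restrictions. Since the thresholds
are arbitrary and
$\{S_n>u_n\}\subset\{S_n\geq u_n\}\subset\{S_n>u_n-1/n\}$, all the limits in this
paper are the same for strict and for non-strict tail events. (The restatement
in \cite[Theorem 4.1]{FLL} prints \eqref{A2} reversed; the direction above is the
one stated in their Theorem~A and obtained in their proof.)
\end{rmk}

The Min-Max test assigns losses $y_0,y_1>0$ to the two errors and seeks to
minimize the \emph{risk}
\[
\rho_n:=\max\{y_0\,\mu_0(S_n\leq u_n),\ y_1\,\mu_1(S_n>u_n)\}.
\]
Let $P(A):=\sup_\nu\{h(\nu)+\int A\,d\nu\}$ be the pressure, where $\nu$ ranges
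over invariant probabilities and $h$ is the entropy. Put
$P_1(t):=P(tf+\log J_1)$. The following is Theorem~B of \cite{FLL}.

\begin{thmB}
The function $P_1$ attains a minimum $r<0$, and $r=h(\mu)+\int\log J_1\,d\mu$ for
a H\"older Gibbs probability $\mu$ with $\int f\,d\mu=0$. If $u_n\to0$, then
$\frac1n\log\rho_n\to r$. If $u_n\to E\neq0$, then
$\liminf\frac1n\log\rho_n>r$.
\end{thmB}

\section{Preliminaries on Tail Probabilities}\label{Tail}

Write $J_j^{(n)}:=\prod_{i=0}^{n-1}J_j\circ\sigma^i$. Let $K_j$ be the sum, over
$k\geq1$, of the largest oscillation of $\log J_j$ on a $k$-cylinder. It is finite
by H\"older continuity. On any $n$-cylinder, $\log J_j^{(n)}$ oscillates by at
most $K_j$, and so $F_n$ oscillates by at most $K:=K_0+K_1$. The first lemma
collects standard consequences of \eqref{jac}.

\begin{lemma}\label{basic}
Let $j\in\{0,1\}$, $|w|=n$, $y\in[w]$, and let $B$ be a Borel set. Then
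$\mu_j[w]>0$, and
\begin{gather}
\mu_j([w]\cap\sigma^{-n}B)\geq e^{-K}\mu_j[w]\,\mu_j(B),\label{prod}\\
\mu_1[w]\geq e^{-F_n(y)-K}\mu_0[w],\label{change}\\
\int e^{F_n}\,d\mu_1=\int e^{-F_n}\,d\mu_0=1.\label{one}
\end{gather}
Moreover, $\mu_j$ is ergodic and $\ENP>0$.
\end{lemma}

\begin{proof}
Iterating \eqref{jac} gives
$\int\varphi\,d\mu_j=\int\sum_{|v|=n}J_j^{(n)}(vx)\varphi(vx)\,d\mu_j(x)$.
As $e^{F_n}=J_0^{(n)}/J_1^{(n)}$ and $\sum_{|v|=n}J_j^{(n)}(vx)=1$, we get
\eqref{one}. We also get
\[
\mu_j([w]\cap\sigma^{-n}B)=\int_B J_j^{(n)}(wx)\,d\mu_j(x).
\]
The case $B=\Omega$ shows that $\mu_j[w]$ is within a factor $e^{K_j}$ of every
value of $J_j^{(n)}$ on $[w]$. This yields $\mu_j[w]>0$, \eqref{prod} and
\eqref{change}.

If $B=\sigma^{-1}B$, then \eqref{prod} extends from cylinders to
$\mu_j(A\cap B)\geq e^{-K}\mu_j(A)\mu_j(B)$ for all Borel sets $A$. Taking
$A=\Omega\setminus B$ proves ergodicity. Finally, \eqref{one} gives
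$\ENP=\int(f+e^{-f}-1)\,d\mu_0$. The integrand is nonnegative, and it is positive
on the nonempty open set $\{f\neq0\}$.
\end{proof}

For $a\in\R$, with $\log0=-\infty$, define
\[
L_n(a):=\log\mu_1(F_n>a+K)-K,\qquad R(a):=\sup_{n\geq1}\frac{L_n(na)}{n}.
\]
The function $R:\R\to[-\infty,0]$ is nonincreasing. The next lemma is the
concatenation inequality.

\begin{lemma}\label{concat}
If $a,b\in\R$, $0<\theta<1$ and $u_n\to E<\theta a+(1-\theta)b$, then
\[
\liminf_{n\to\infty}\frac1n\log\mu_1(S_n>u_n)\geq\theta R(a)+(1-\theta)R(b).
\]
\end{lemma}

\begin{proof}
Let $k,l\geq1$ and $s,t\in\R$. Let $A$ be the union of the $k$-cylinders that
meet $\{F_k>s+K\}$. Then $F_k>s$ on $A$, so $F_{k+l}>s+t+K$ on
$A\cap\sigma^{-k}\{F_l>t+K\}$. By \eqref{prod},
\begin{equation}\label{super}
L_{k+l}(s+t)\geq L_k(s)+L_l(t).
\end{equation}
Now fix $k,l$, and put $p=\lfloor\theta n/k\rfloor$ and
$q=\lfloor(1-\theta)n/l\rfloor$. The difference $F_n-F_{pk+ql}$ is uniformly
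bounded, while $pka+qlb-nu_n\to+\infty$. Hence, for large $n$, the event
$\{F_{pk+ql}>pka+qlb+K\}$ is contained in $\{S_n>u_n\}$, and \eqref{super} gives
\[
\log\mu_1(S_n>u_n)\geq L_{pk+ql}(pka+qlb)\geq p\,L_k(ka)+q\,L_l(lb).
\]
Divide by $n$, let $n\to\infty$, and take the supremum over $k$ and $l$.
\end{proof}

Put $c:=\sup\{b\,|\,R(b)>-\infty\}$, which is a real number because $f$ is
bounded. We apply Lemma~\ref{concat} twice with $\theta$ close to $1$, first with
a high value of $b$ and then with a low one. The left limit of $R$ at $E$ is
denoted by $R(E-)$.

\begin{prop}\label{rate}
Let $E<c$.
\begin{itemize}
\item[(i)] If $u_n\to E$, then
$\displaystyle\lim_{n\to\infty}\frac1n\log\mu_1(S_n>u_n)=R(E-)=R(E)$.
\item[(ii)] If $E<a<c$ and $R(a)<0$, then $R(E)>R(a)$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Item (i).} By the definition of $R$,
\begin{equation}\label{upper}
\mu_1(S_n>a+K/n)\leq e^{K+nR(a)}\qquad\text{for all $a$ and $n$}.
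\end{equation}
Applying this to every $a<E$ shows that the upper limit is at most $R(E-)$. Next,
fix $b\in(E,c)$ and $\theta\in(0,1)$. Lemma~\ref{concat} applies to every $a<E$
close enough to $E$, so the lower limit is at least
$\theta R(E-)+(1-\theta)R(b)$. Since $R(b)$ is finite, letting $\theta\to1$ shows
that the limit exists and equals $R(E-)$. For $u_n=E+K/n$ this limit is at most
$R(E)$, by \eqref{upper}. Hence $R(E-)=R(E)$.

\emph{Item (ii).} Take $b<\min\{E,\min f\}$. Then $\mu_1(S_n>b)=1$, so $R(b)=0$
by (i). For $\theta<1$ close to $1$ we have $E<\theta a+(1-\theta)b$. Thus (i) and
Lemma~\ref{concat} give $R(E)\geq\theta R(a)>R(a)$.
\end{proof}

It remains to see that the proposition applies at $\ENP$.

\begin{lemma}\label{excess}
We have $\ENP<c$.
\end{lemma}

\begin{proof}
Put $G_n:=F_n-n\ENP$, with $G_0=0$. Suppose that $G_n\leq K$ everywhere, for all
$n$. Then $V:=\sup_{m\geq0}G_m$ takes values in $[0,K]$. From
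$G_{n+m}=G_n+G_m\circ\sigma^n$ we get
\[
V\geq G_n+V\circ\sigma^n .
\]
The two sides have the same $\mu_0$-integral, so they agree $\mu_0$-almost
everywhere. Hence $G_n\geq-K$ $\mu_0$-almost everywhere, and \eqref{one} gives
$1\leq e^{K-n\ENP}$ for all $n$. This is impossible, since $\ENP>0$.

Therefore there are $n\geq1$ and $b>\ENP$ for which the open set $\{F_n>nb+K\}$
is nonempty. It has positive $\mu_1$-measure, so $R(b)>-\infty$.
\end{proof}

\section{The Neyman-Pearson Test}\label{NP}

We now prove Theorem~A, beginning with \eqref{A1}. By Lemma~\ref{excess} and
Proposition~\ref{rate}(i), the limit in \eqref{A1} exists and equals $R(\ENP)$.
Markov's inequality and \eqref{one} give
\begin{equation}\label{markov}
\mu_1(S_n\geq a)\leq e^{-na}\qquad\text{for all $a$ and $n$},
\end{equation}
so $R(\ENP)\leq-\ENP$.

For the opposite inequality, fix $\varepsilon>0$ and let $T_n$ be the union of
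the $n$-cylinders that meet $\{|S_n-\ENP|<\varepsilon\}$. By \eqref{change},
\[
\mu_1(S_n>\ENP-\varepsilon-K/n)\geq\mu_1(T_n)
\geq e^{-n(\ENP+\varepsilon)-K}\mu_0(T_n).
\]
The ergodic theorem gives $\mu_0(T_n)\to1$, so
$R(\ENP-\varepsilon)\geq-\ENP-\varepsilon$. Letting $\varepsilon\to0$ and using
the left continuity in Proposition~\ref{rate}(i), we obtain $R(\ENP)=-\ENP$.
This proves \eqref{A1}.

\subsection{Optimality}

Let $\tilde u_n\to E\neq\ENP$ satisfy \eqref{size}. Suppose that $E>\ENP$, and
choose $a\in(\ENP,E)$. By \eqref{A1} and \eqref{markov}, for all large $n$,
\[
\mu_1(S_n>u_n)>e^{-na}\geq\mu_1(S_n\geq\tilde u_n).
\]
The open set $\{u_n<S_n<\tilde u_n\}$ is then nonempty, so it has positive
$\mu_0$-measure. Thus \eqref{size} fails for all large $n$, a contradiction.

Hence $E<\ENP$. By Proposition~\ref{rate}(i), the limit in \eqref{A2} exists and
equals $R(E)$. By Proposition~\ref{rate}(ii), $R(E)>R(\ENP)=-\ENP$. This completes
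the proof of Theorem~A. \qed

\section{The Explicit Rate and the Min-Max Test}\label{MinMax}

The statements of this section involve the pressure, so we need three standard
facts about it (see \cite{Bow} and \cite[Chapters 3 and 4]{PP}). Let $A$ be a
H\"older function.
\begin{itemize}
\item[(P1)] $P(A)=\lim_n\frac1n\log\sum_{|w|=n}\max_{[w]}
\exp\big(\sum_{i<n}A\circ\sigma^i\big)$.
\item[(P2)] The supremum defining $P(A)$ is attained at exactly one probability
$\mu_A$, which is a H\"older Gibbs probability. For $A=\log J_j$ we have
$\mu_A=\mu_j$ and $P(A)=0$.
\item[(P3)] $\frac{d}{dt}P(A+tf)|_{t=0}=\int f\,d\mu_A$.
\end{itemize}
Since $\mu_1[w]$ is within a factor $e^{K}$ of the values of $J_1^{(n)}$ on
$[w]$, and $F_n$ oscillates there by at most $K$, (P1) gives
\begin{equation}\label{mgf}
P_1(t)=\lim_{n\to\infty}\frac1n\log\int e^{tF_n}\,d\mu_1 .
\end{equation}

Put $E_1:=\int f\,d\mu_1$. Exchanging $\mu_0$ and $\mu_1$ in Lemma~\ref{basic}
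shows that $E_1<0$. For $E<E_1$, the ergodic theorem gives $R(E)=0$. For the
remaining thresholds we recover the formula of \cite{FLL} for the exponent in
\eqref{A2}, by the duality argument of \cite{CP}.

\begin{prop}\label{legendre}
If $E_1\leq E<c$, then $R(E)=\min_{t\in\R}\,(P_1(t)-tE)$.
\end{prop}

\begin{proof}
For $t\geq0$, Markov's inequality and \eqref{mgf} give $R(E)\leq P_1(t)-tE$. For
$t<0$, Jensen's inequality gives $P_1(t)-tE\geq t(E_1-E)\geq0\geq R(E)$.

Lemma~\ref{concat} and Proposition~\ref{rate}(i) show that $R$ is concave on
$(-\infty,c)$. Hence there is $t\geq0$ such that $R(a)+ta\leq R(E)+tE$ for all
$a<c$. This also holds at $a=c$ by monotonicity, and for $a>c$ because there
$R(a)=-\infty$. Split $\Omega$ into the sets $\{m<F_n-K\leq m+1\}$,
$m\in\mathbb{Z}$, of which $O(n)$ are nonempty. By \eqref{upper}, each one
contributes to $\int e^{tF_n}d\mu_1$ at most
\[
e^{t(m+1+K)}\,e^{K+nR(m/n)}\leq e^{t(1+K)+K}\,e^{n(R(E)+tE)} .
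\]
Therefore $P_1(t)\leq R(E)+tE$ for this value of $t$.
\end{proof}

\begin{proof}[Proof of Theorem B]
By Proposition~\ref{legendre} with $E=0$, the function $P_1$ attains its minimum
$r=R(0)$ at some $t_0$. Let $\mu$ be the equilibrium probability of
$t_0f+\log J_1$. By (P3), $\int f\,d\mu=0$, and so $r=h(\mu)+\int\log J_1\,d\mu$.
As $E_1<0$, we have $\mu\neq\mu_1$, and (P2) gives $r<0$.

Let $R^*$ be the function $R$ obtained by exchanging $\mu_0$ and $\mu_1$. The
exchange replaces $S_n$ by $-S_n$, and $P_1(t)$ by $P(-tf+\log J_0)=P_1(1-t)$.
Hence $R^*(0)=r$ too.

Let $u_n\to E$, and apply Proposition~\ref{rate} and Remark~\ref{weak}. If $E=0$,
both terms in $\rho_n$ have exponent $r$. If $E<0$, then $\mu_1(S_n>u_n)$ has
exponent $R(E)>R(0)=r$. If $E>0$, then $\mu_0(S_n\leq u_n)$ has exponent
$R^*(-E)>R^*(0)=r$.
\end{proof}

\section{An Example}\label{Example}

Theorem~A allows $u_n$ to approach $\ENP$ from above, as slowly as one likes. For
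this reason \eqref{A1} does not follow from Stein's change of measure alone.

Let us allow $J_0$ to vanish. Take $d=3$, and let $\mu_0$ and $\mu_1$ be the
independent probabilities with weights $(\frac12,\frac12,0)$ and
$(\frac13,\frac13,\frac13)$. Then $\ENP=\log\frac32$. We have $S_n=\ENP$ when the
symbol $3$ is absent from the first $n$ places, and $S_n=-\infty$ otherwise. Thus
\[
\mu_1(S_n>\ENP-1/n)=e^{-n\ENP},\qquad \mu_1(S_n>\ENP+1/n)=0 .
\]
Stein's exponent appears for the first sequence of thresholds, but \eqref{A1}
fails for the second. Here $c=\ENP$. For positive Jacobians, Lemma~\ref{excess}
excludes this through the identity $\int e^{-F_n}d\mu_0=1$. In the example that
integral equals $(2/3)^n$.

\end{document}
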